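# Exponential Convergence of Idealized Adversarial Training for Semi-Discrete Unbalanced Optimal Transport, Uniformly in the Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Unbalanced optimal transport can be learned by training a stochastic transport map and a scaling factor against an adversary. The objective is non-convex and has suboptimal stationary points. We study the training dynamics in function space, with an optimal adversary and noise of intensity $\epsilon\in[0,1]$. We assume a finite source, quadratic cost, a Kullback–Leibler penalty on the target, and a smooth positive target density on a smooth bounded convex domain of any dimension. For standard growth costs, and every initialization whose generated density is bounded above and below, we prove that the optimality gap at time $t$ is at most $Ce^{-t/C}+C\epsilon$. The constant $C$ is not explicit, but it does not depend on $\epsilon$. At $\epsilon=0$ the result covers vanishing-noise limits and all weak solutions that satisfy one entropy inequality. Convexity of the domain is necessary, and the same bound holds for the balanced multiphase flow.

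## 1 Introduction

We study whether adversarial training finds the solution of an unbalanced optimal transport (OT) problem. Yang & Uhler (2019) proposed to learn a stochastic map $T$, which moves mass, together with a scaling factor $\xi$, which creates or destroys it. Both follow gradient updates against an adversary $f$ that compares the generated population with the target. They noted that the problem is non-convex, so that their algorithm has no guarantee of reaching the global optimum.

The same difficulty is well known in balanced OT. The gradient flow of Angenent et al. (2003) can be stationary at the worst transport map. Cancès et al. (2024) relaxed this flow from maps to plans and proved that it converges when diffusion is added. They also showed that suboptimal stationary plans persist without diffusion, and concluded that some regularization is needed.

Rates for noisy flows usually come from logarithmic Sobolev inequalities (Chizat, 2022; Nitanda et al., 2022). For flows on couplings, Conforti et al. (2023) obtained exponential convergence for large noise, and for all noise levels with Gaussian marginals. Such rates degenerate as the noise vanishes, which is the regime in which the original problem is recovered.

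One-dimensional results suggest another mechanism. With two source points, the balanced flow is a scalar conservation law, and natural approximations select its entropy solution (Otto, 1999; Gigli & Otto, 2013). A wrongly sorted state is then an inadmissible shock, which opens immediately. With more source points and more dimensions, the flow is a nonlocal system and the scalar theory no longer applies.

**Contributions.** We show that this mechanism gives global exponential convergence for any finite number of source points, in any dimension. Our results concern the function-space dynamics with an optimal adversary, quadratic cost, and assumptions (A1)–(A3) below.

- From initial densities bounded above and below, the plan, scaling factor and adversary converge at an exponential rate independent of the noise $\epsilon$, up to a squared error $O(\epsilon)$. For $\epsilon=0$ we require one entropy inequality (Theorem 3.3) or take a vanishing-noise limit (Corollary 3.4).
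- The plan converges in the same way under the balanced flow of Cancès et al. (2024) with finitely many phases (Theorem 3.5).
- The entropy inequality cannot be dropped, and on every smooth non-convex domain the conclusion fails for some finite source (Proposition 4.1).

## 2 Preliminaries

**Notation and assumptions.** We identify absolutely continuous measures with their densities and write $\mathrm{KL}(\rho|\nu)=\int(\rho\log(\rho/\nu)-\rho+\nu)$. We assume the following.

**(A1)** The source is $\mu=\sum_{i=1}^q\mu_i\delta_{x_i}$, with $q\ge2$, weights $\mu_i>0$ and distinct points $x_i\in\mathbb R^d$. The cost of moving $x_i$ to $y$ is $k_i(y)=\frac12|y-x_i|^2$.

**(A2)** The target has a positive density $\nu\in C^\infty(\overline\Omega)$, where $\Omega\subset\mathbb R^d$ is open, bounded and convex, with smooth boundary.

**(A3)** The growth cost $c\in C[0,\infty)\cap C^2(0,\infty)$ satisfies $c''>0$ and $c(1)=c'(1)=0$. For some $\tau>0$, it satisfies $c'(s)\le\tau\log s$ on $(0,1]$.

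The Kullback–Leibler, Hellinger and Jensen–Shannon entropy functions satisfy (A3).

Let $K=\{x_1,\dots,x_q\}$, $R=\operatorname{diam}\Omega$ and $\Omega_r(y)=\Omega\cap B_r(y)$. For $b\in\mathbb R^q$, put
$$\ell_i(y)=x_i\cdot y+b_i,\qquad Q_b=\max_i\ell_i,\qquad u_i=b_i+\tfrac12|x_i|^2 .$$
Let $\mathcal P$ be the class of functions $\max_{i\in I}\ell_i$, for all $b$ and all nonempty $I\subset\{1,\dots,q\}$.

**Unbalanced Monge OT.** Let $\lambda$ be an atomless probability measure. A stochastic map $T$ and scaling factors $\xi_i$ generate the measures $\gamma_i=\mu_i\xi_i\,T(x_i,\cdot)_\#\lambda$, with total $\rho=\sum_i\gamma_i$. For a penalty weight $\zeta>0$, the relaxed objective of Yang & Uhler (2019) is
$$F(\gamma)=\sum_i\int k_i\gamma_i+\sum_i\mu_ic(\xi_i)+\zeta\,\mathrm{KL}(\rho|\nu),\qquad \xi_i=\frac1{\mu_i}\int\gamma_i. \tag{1}$$
The optimal adversary is $f=\zeta\log(\rho/\nu)$.

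**The optimal plan.** Problem (1) is an entropy-transport problem and has a minimizer $\gamma^*$ (Liero et al., 2018). Both penalties have slope $-\infty$ at zero, so $\xi_i^*>0$ and $\rho^*>0$ a.e. The first-order conditions are
$$k_i+f^*+c'(\xi_i^*)\ge0\quad\text{a.e., with equality where }\gamma_i^*>0. \tag{2}$$
For any $b$, set $\rho_b=\nu\exp((Q_b-|y|^2/2)/\zeta)$. Direct substitution gives
$$F(\gamma)=\sum_i\int(Q_b-\ell_i)\gamma_i+\zeta\,\mathrm{KL}(\rho|\rho_b)+\sum_i\mu_i\big[c(\xi_i)+u_i\xi_i\big]+\zeta\int(\nu-\rho_b). \tag{3}$$
Choose $b^*$ so that $u_i^*=-c'(\xi_i^*)$. Then (2) says that $\gamma_i^*=\rho_{b^*}\mathbf 1_{\{Q_{b^*}=\ell_i^*\}}$, and (3) shows that this minimizer is unique.

## 3 Convergence of Adversarial Training

In this section, we define the training dynamics and state the main results. The proofs are in the Appendix.

**Training dynamics.** We keep the adversary optimal and follow the gradient in $(T,\log\xi)$, rescaled by $1/\xi$. This is the rescaling that Yang & Uhler (2019, Appendix C) recommend for $T$. We also allow noise in the update of $T$, with reflection at $\partial\Omega$. Writing $T_i=T(x_i,z)$, the updates are
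$$dT_i=-\nabla(k_i+f)(T_i)\,dt+\sqrt{2\epsilon}\,dW,\qquad \dot\xi_i=-a_i\xi_i,$$
$$a_i=c'(\xi_i)+\frac{1}{\mu_i\xi_i}\int(k_i+f)\gamma_i .$$
We work with the corresponding equations for the densities. With $P=f+|y|^2/2$, they read
$$\partial_t\gamma_i+\operatorname{div}(\gamma_iv_i)=-a_i\gamma_i,\qquad \gamma_iv_i=\gamma_i(x_i-\nabla P)-\epsilon\nabla\gamma_i, \tag{4}$$
with no flux through $\partial\Omega$.

A *trajectory* is a nonnegative weak solution of (4) on $[0,\infty)$ that is weakly continuous in time. On bounded time intervals, we require $\rho$, $1/\rho$ and $1/\xi_i$ to be bounded, and $P$ and $\epsilon\gamma_i$ to lie in $L^2_tH^1_y$. We write
$$\theta_i=\gamma_i/\rho,\qquad m=\sum_i\theta_ix_i$$
for the local proportions of the source points and their mean.

**Balanced dynamics.** When $\sum_i\mu_i=\nu(\Omega)$, one can instead impose $\xi_i=1$, $a_i=0$ and $\rho=\nu$. The function $P\in L^2_tH^1_y$ in (4) is then a Lagrange multiplier, and $F=\sum_i\int k_i\gamma_i$. We call the solutions *balanced trajectories*. For $\epsilon>0$, Cancès et al. (2024) constructed weak solutions of this system.

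**Example 3.1.** Take the balanced flow with $\nu$ uniform on $(-1,1)$ and equal masses at $x_1=1$ and $x_2=-1$. Then
$$\partial_t\theta_1+\partial_y\big(2\theta_1(1-\theta_1)\big)=\epsilon\,\partial_y^2\theta_1 .$$
The worst plan, $\theta_1=\mathbf 1_{\{y<0\}}$, is stationary when $\epsilon=0$. Its jump violates the entropy condition for this conservation law. In the limit $\epsilon\to0$ the jump opens into a rarefaction wave.

**Entropy condition.** We call a trajectory *admissible* if
$$\partial_t\sum_i\gamma_i\log\theta_i+\operatorname{div}\sum_i\gamma_iv_i\log\theta_i+\sum_ia_i\gamma_i\log\theta_i\ \le\ \operatorname{div}(\rho m)-m\cdot\nabla\rho \tag{5}$$
in distributions on $(0,\infty)\times\Omega$. When $\epsilon=0$, equality holds wherever the solution is smooth and positive. When $\epsilon>0$, the condition is automatic.

**Lemma 3.2.** *Assume (A1)–(A3) and $0<\epsilon\le1$. Every trajectory, balanced or not, is admissible. In the unbalanced case, a trajectory exists for all initial densities $\gamma_i(0)$ that are smooth and positive on $\overline\Omega$.*

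**Convergence.** Our main result is the following.

**Theorem 3.3.** *Assume (A1)–(A3) and let $\Lambda\ge1$. There is a constant $C$, depending only on $\mu,\nu,\Omega,c,\zeta,\Lambda$, with the following property. For every $\epsilon\in[0,1]$, every admissible trajectory with $\Lambda^{-1}\le\rho(0)\le\Lambda$ and $\xi_i(0)\ge\Lambda^{-1}$ satisfies*
$$F(\gamma(t))-F(\gamma^*)\le Ce^{-t/C}+C\epsilon\qquad\text{for all }t\ge0 .$$
*The same bound holds for $\sum_i\|\gamma_i(t)-\gamma_i^*\|_{L^1}^2$, for $|\xi(t)-\xi^*|^2$, and for $\|f(t)-f^*\|_{L^2}^2$.*

**Corollary 3.4.** *Assume (A1)–(A3). Take trajectories with noise levels $\epsilon_n\downarrow0$ whose initial data satisfy the bounds of Theorem 3.3. A subsequence converges weakly at every time, and every such limit satisfies $F(\gamma(t))-F(\gamma^*)\le Ce^{-t/C}$.*

**Theorem 3.5.** *Assume (A1), (A2) and $\sum_i\mu_i=\nu(\Omega)$, and let $\gamma^*$ be the balanced optimal plan. There is $C=C(\mu,\nu,\Omega)$ such that, for every $\epsilon\in[0,1]$, every admissible balanced trajectory satisfies*
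$$F(\gamma(t))-F(\gamma^*)+\sum_i\|\gamma_i(t)-\gamma_i^*\|_{L^1}^2\le Ce^{-t/C}+C\epsilon .$$

**Outline of the proof.** By Example 3.1, the gap is not controlled by the gradient at the same instant. We control it by the gradient over a time window of fixed length.

Where the flow is nearly at rest, $\nabla P$ is close to $K$ and (5) nearly says that $\Delta P\ge0$. A subharmonic function with finitely many gradient values is convex (Lemma B.1). Hence $P$ is nearly polyhedral at every scale around every point outside a small exceptional set (Lemma B.2). Because the slopes are discrete, the errors do not accumulate across scales. This gives a global estimate that is linear in the dissipation (Proposition B.3), and linearity gives the exponential rate.

**Relation to other approaches.** Semi-discrete OT can be solved through its concave dual (Kitagawa et al., 2019), which builds the polyhedral form of the potential into the algorithm. Here that form is not imposed, and we prove that training produces it. Liu et al. (2021) and Conger et al. (2025) study different penalized flows, which move both coordinates of a plan between continuous measures.

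For $\epsilon=0$, (4) is a cross-diffusion system with independent drifts. Mészáros & Parker (2026) prove existence for two species in one dimension. Elbar & Parker (2026) use an entropy of mixing to distinguish segregated two-species solutions from vanishing-viscosity limits. The idea of entropy selection is thus due to earlier work, starting with Otto (1999). The planar case of Lemma B.1 goes back to Bergkvist & Rullgård (2002), and Proposition B.3 is modeled in form on the rigidity estimate of Friesecke et al. (2002).

## 4 Counterexamples and Limitations

**Proposition 4.1.** *Consider the unbalanced dynamics with $\epsilon=0$, a smooth positive target density, and (A3).*

*(a) On every domain satisfying (A2), some two-point source has a stationary trajectory that is not optimal.*

*(b) On every smooth bounded connected domain that is not convex, some source with $2d-1$ points has an admissible stationary trajectory that is not optimal.*

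Among smooth bounded connected domains, convexity is therefore equivalent to convergence of all admissible noise-free trajectories to the optimum, for all finite sources.

**Limitations.** Our constant comes from a compactness argument and depends on the source. We do not treat continuous sources, finite networks, or an adversary that lags behind the generator. For $\epsilon=0$, we do not prove that admissible trajectories exist for general data, or that the limits in Corollary 3.4 solve (4). The results for $\epsilon>0$ and Corollary 3.4 do not depend on either question.

# Appendix

We treat the unbalanced and balanced cases together. Unless stated otherwise, $C$ depends only on the data listed in Theorems 3.3 and 3.5, and never on $\epsilon$ or time. We write $\mathcal G(t)=F(\gamma(t))-F(\gamma^*)$.

## A Basic Estimates

We use standard linear parabolic theory (Aronson, 1968; Lieberman, 1996). Consider the no-flux problem
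$$\partial_tu+\operatorname{div}(uw-\kappa\nabla u)=gu\quad\text{on }(0,1)\times\Omega,$$
where $\kappa>0$, $w\in L^p$ with $d+2<p\le\infty$, $g\in L^\infty$ and $0\le u_0\in L^\infty$. It has a unique solution in $L^2_tH^1_y\cap C_tL^2_y$, which is monotone in $g$ and satisfies
$$C^{-1}\inf u_0\le u(s)\le C\min\{\|u_0\|_\infty,\ s^{-d/2}\|u_0\|_1\},\qquad u(1)\ge C^{-1}\|u_0\|_1. \tag{6}$$
Here $C$ depends on $\Omega$, $p$, and bounds for $\kappa,1/\kappa,\|w\|_p,\|g\|_\infty$. A uniform Hölder estimate holds on $[\frac12,1]\times\overline\Omega$, and on $[0,1]\times\overline\Omega$ if $u_0$ is smooth. If $u_0$ is smooth and $w$ is bounded, then $\nabla u$ is bounded in $L^r$ for every finite $r$ (see Dong & Kim, 2011).

**Lemma A.1.** *Under the assumptions of Theorem 3.3 or 3.5,*
$$C^{-1}\le\rho,\ \xi_i\le C,\qquad |a_i|\le C,\qquad |\nabla\rho|\le C(1+|\nabla P|),$$
*and $\rho$ is uniformly Hölder continuous on $[1,\infty)\times\overline\Omega$. In particular $\mathcal G\le C$.*

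*Proof.* The balanced case is immediate. In the unbalanced case, summing (4) gives
$$\partial_t\rho+\operatorname{div}\big(\rho\,(m-y+\zeta\nabla\log\nu)-(\zeta+\epsilon)\nabla\rho\big)=-\rho\sum_i\theta_ia_i. \tag{7}$$
The drift is bounded, and the diffusion coefficient lies in $[\zeta,\zeta+1]$.

Since $f\ge\zeta\log(\gamma_i/\nu)$, Jensen's inequality gives
$$a_i\ge c'(\xi_i)+\zeta\log\xi_i-C. \tag{8}$$
Thus $a_i>0$ when $\xi_i$ is large. As $\dot\xi_i=-a_i\xi_i$, we get $\xi_i\le C$ and $\|\rho\|_1\le C$.

Fix a time horizon, and let $A=2+\sup(-a_i)_+$, the supremum being over $i$ and over times up to this horizon. It is finite by the definition of a trajectory. Compare (7) with the equation without reaction term, over the time span $\min\{t,1/A\}$ preceding $t$. By (6), $\rho\le CA^{d/2}$. Hence
$$a_i\le c'(\xi_i)+C\log A .$$
So $\xi_i$ increases whenever $c'(\xi_i)<-C\log A$, and it follows that $c'(\xi_i)\ge-C\log A$ throughout. By (A3), also $\log\xi_i\ge-C\log A$. Now (8) gives $A\le2+C\log A$, so $A\le C$.

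This bounds $a_i$, $1/\xi_i$ and $\rho$. The lower bound and Hölder estimate for $\rho$ follow from the linear theory on unit time intervals. The gradient bound follows from $\nabla P=y+\zeta\nabla\log(\rho/\nu)$. ∎

*Proof of Lemma 3.2.* Let $u\ge0$ be a bounded $L^2_tH^1_y$ solution of the no-flux problem $\partial_tu+\operatorname{div}(uw-\epsilon\nabla u)=-au$, with $w\in L^2$ and $a$ bounded. Test with $\varphi\log(u+\sigma)$ and let $\sigma\downarrow0$. The choice $\varphi=1$ shows that $|\nabla u|^2/u$ is integrable. General $\varphi$ then gives
$$\partial_t(u\log u-u)+\operatorname{div}\big((uw-\epsilon\nabla u)\log u\big)=w\cdot\nabla u-\epsilon\frac{|\nabla u|^2}{u}-au\log u, \tag{9}$$
with no flux at the boundary.

Apply (9) to each $\gamma_i$ with $w=x_i-\nabla P$ and sum. Subtract (9) for $\rho$, with $w=m-\nabla P$ and $a=\sum_i\theta_ia_i$. The result is (5), with the two sides differing by
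$$\epsilon\Big(\sum_i\frac{|\nabla\gamma_i|^2}{\gamma_i}-\frac{|\nabla\rho|^2}{\rho}\Big).$$
This is nonnegative by the Cauchy–Schwarz inequality.

For existence, fix a horizon $H$ and a level $N$. Consider the closed convex subset of $L^2$ formed by pairs $(\theta,a)$, where $\theta(t,y)$ is a probability vector and $a(t)\in[-N,N]^q$. Define a map on this set in three steps.

1. Solve the linear equation (7) for $\rho$, and define $f$ and $P$ from $\rho$. Then $\rho$ is Hölder continuous and bounded away from zero, and $\nabla P$ is bounded in every $L^p$ with $p<\infty$.
2. Solve the linear equations (4) with this $P$ and $a$. The solutions $\gamma_i$ are Hölder continuous and bounded away from zero.
3. Return the proportions $\gamma_i/\sum_j\gamma_j$, and the values $a_i$ computed from $(\gamma,f)$ and truncated to $[-N,N]$.

The bounds depend on $\epsilon,H,N$ and the initial data, but not on $(\theta,a)$. So the image is precompact, and uniqueness for the linear problems makes the map continuous. Schauder's theorem gives a fixed point.

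At a fixed point, $\rho$ and $\sum_i\gamma_i$ both solve
$$\partial_tu+\operatorname{div}\big(u(m-\nabla P)-\epsilon\nabla u\big)=-u\sum_i\theta_ia_i,$$
so they coincide. Truncation preserves the sign of $a_i$ and does not increase its size. The proof of Lemma A.1 therefore applies and bounds the untruncated $a_i$ independently of $H$ and $N$. For large $N$ the truncation is inactive. A diagonal argument as $H\to\infty$ gives a trajectory. ∎

Define the *residual*
$$e=\sum_i\theta_i\big(|\nabla P-x_i|^2+|v_i|^2\big)+\sum_ia_i^2 .$$

**Lemma A.2.** *Let $L=1+R$. Under the assumptions of Theorem 3.3 or 3.5, for $0\le s\le t\le s+L$,*
$$\mathcal G(t)\le\mathcal G(s)+C\epsilon,\qquad \int_s^{s+L}\!\!\int_\Omega e\le C\big(\mathcal G(s)-\mathcal G(s+L)\big)+C\epsilon .$$

*Proof.* For $\epsilon>0$, put $S=\sum_i\int(x_i-\nabla P)\cdot\nabla\gamma_i$. We first show that $S\le C$. The integrals $\int x_i\cdot\nabla\gamma_i$ are boundary integrals of bounded functions, so it remains to bound $-\int\nabla P\cdot\nabla\rho$. In the unbalanced case,
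$$-\nabla P\cdot\nabla\rho\le C|\nabla\rho|-\zeta|\nabla\rho|^2/\rho\le C .$$
In the balanced case, testing the sum of (4) with $P$ gives $\int\nu|\nabla P|^2=\int(\nu m-\epsilon\nabla\nu)\cdot\nabla P$, so $\|\nabla P\|_2\le C$. This again gives the bound.

Integrating (9) for the $\gamma_i$ now yields
$$\epsilon\int_s^{s+L}\!\!\int\sum_i\frac{|\nabla\gamma_i|^2}{\gamma_i}\le C. \tag{10}$$
For every $\epsilon\ge0$, we have $\rho\in L^2_tH^1_y$ and $\partial_t\rho\in L^2_t(H^1_y)^*$. The chain rule gives
$$\frac{d\mathcal G}{dt}=-\sum_i\int\gamma_i|\nabla P-x_i|^2-\sum_i\mu_i\xi_ia_i^2+\epsilon S,$$
where the last term is absent if $\epsilon=0$. In the balanced case, this uses $\sum_i\int\gamma_iv_i\cdot\nabla(P-|y|^2/2)=0$. Both claims follow from this identity, (10), Lemma A.1, and
$$\gamma_i|v_i|^2\le2\gamma_i|\nabla P-x_i|^2+2\epsilon^2|\nabla\gamma_i|^2/\gamma_i .\qquad∎$$

## B Rigidity of the Adversary

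By convexity, for $y\in\Omega$ and $r\le R$, the set $\Omega_r(y)$ contains a ball of radius $r/C$.

### B.1 Exact rigidity

**Lemma B.1.** *Let $Q$ be Lipschitz on a convex open set $D$, with $\nabla Q\in K$ a.e. and $\Delta Q\ge0$. Then $Q$ is the restriction of a function in $\mathcal P$.*

*Proof.* Fix $\chi\in C_c^\infty(D)$. For small $h$, let $w=Q(\cdot+h)-Q$. Then $|w|\le C|h|$, and the measure $\Delta w$ has locally bounded mass, uniformly in $h$. Hence
$$\int\chi^2|\nabla w|^2=-\int\chi^2w\,d\Delta w-2\int\chi w\,\nabla\chi\cdot\nabla w=O(|h|).$$
Since $\nabla w$ takes values in the finite set $K-K$, we have $|\nabla w|\le C|\nabla w|^2$. Therefore $\nabla Q\in BV_{\rm loc}(D)$.

The derivative of a $BV$ function with finite range consists only of its jump part (Ambrosio et al., 2000, Chapter 3). So $D^2Q=[\nabla Q]\otimes n\,\mathcal H^{d-1}$ on the jump set, where $n$ is the unit normal. Symmetry forces $[\nabla Q]=\alpha n$, and $\Delta Q\ge0$ forces $\alpha\ge0$. Thus $Q$ is convex. It is the supremum of its supporting affine functions with slopes in $K$, and there is at most one of each slope. ∎

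### B.2 Approximate rigidity in a ball

We use two results of Murat and Tartar (see Evans, 1990).

- *Murat's lemma.* Suppose a sequence is bounded in $W^{-1,p}_{\rm loc}$ for some $p>2$, and is the sum of a precompact sequence in $H^{-1}_{\rm loc}$ and a locally bounded sequence of measures. Then it is precompact in $H^{-1}_{\rm loc}$.
- *Div–curl lemma.* If $V_n\rightharpoonup V$ in $L^2_{\rm loc}$, and both $\operatorname{div}V_n$ and $\operatorname{curl}V_n$ are precompact in $H^{-1}_{\rm loc}$, then $|V_n|^2\to|V|^2$ in distributions. In particular $V_n\to V$ in $L^2_{\rm loc}$.

**Lemma B.2.** *For every $\eta>0$ there is $\delta>0$ such that the following holds for all trajectories in Theorems 3.3 and 3.5. Let $t\ge1$ be a time with $P(t)\in H^1(\Omega)$, and let $y\in\Omega$ and $r\le R$. If*
$$\int_{\Omega_r(y)}e(t)\le\delta r^d\qquad\text{and}\qquad\int_t^{t+r}\!\!\int_{\Omega_r(y)}e\le\delta r^{d+1}, \tag{11}$$
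*then some $Q\in\mathcal P$ satisfies $\int_{\Omega_r(y)}|P(t)-Q|\le\eta r^{d+1}$.*

*Proof.* Suppose there are counterexamples with $\delta_n\to0$, with arbitrary noise levels. Change variables to $(t_n+r_ns,\ y_n+r_nz)$, divide $P$ by $r_n$, and multiply $a_i$ by $r_n$. The continuity equations in (4), the inequality (5), and the class $\mathcal P$ keep their form. The bounds of Lemma A.1 persist because $r_n\le R$.

The rescaled domains $D_n\subset B_1$ are convex and contain balls of a fixed radius. Along a subsequence they converge to a convex open set $D$. This means that $|D_n\triangle D|\to0$ and that each compact subset of $D$ eventually lies in $D_n$.

*Step 1: the limit is stationary.* Passing to a further subsequence, $\rho_n\to\rho$ locally uniformly on $[0,1]\times D$, and $\gamma_{i,n}\rightharpoonup\gamma_i$ weakly-$*$. We have the identity
$$\sum_i\theta_i|\nabla P-x_i|^2=|\nabla P-m|^2+\sum_{i<j}\theta_i\theta_j|x_i-x_j|^2 .$$
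By (11), $\theta_n$ therefore approaches the vertices of the simplex in measure, and the following tend to zero in $L^2$:
$$\nabla P_n-m_n,\qquad \operatorname{dist}(\nabla P_n,K),\qquad \gamma_{i,n}v_{i,n},\qquad a_{i,n}.$$
The continuity equations show that $\gamma_i$ is independent of $s$ and that $\gamma_{i,n}(0)\rightharpoonup\gamma_i$. Since $|\nabla\rho_n|\le C+C|\nabla P_n-m_n|$, the gradients $\nabla\rho_n$ converge weakly in $L^2_{\rm loc}$, and $\rho$ is Lipschitz.

Moreover $\sum_i\gamma_{i,n}\log\theta_{i,n}\to0$ in $L^2$. Since $\theta\log^2\theta$ is bounded on $[0,1]$, we also have
$$\Big|\sum_i\gamma_iv_i\log\theta_i\Big|\le C\sqrt e .$$
Thus the left side of (5) tends to zero in $H^{-1}_{\rm loc}((0,1)\times D)$.

*Step 2: strong convergence.* Let $U_n=\rho_nm_n=\sum_ix_i\gamma_{i,n}$, which is uniformly bounded. We examine the space-time field $(0,U_n)$.

- By the continuity equations, $\partial_sU_n\to0$ in $H^{-1}_{\rm loc}$.
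- Up to a term tending to zero in $H^{-1}_{\rm loc}$, the spatial curl of $U_n$ equals $\operatorname{curl}(\rho_n\nabla P_n)=\nabla\rho_n\wedge\nabla P_n$. This is bounded in $L^1$.
- By (5), $\operatorname{div}U_n$ is the sum of $m_n\cdot\nabla\rho_n$, a term tending to zero in $H^{-1}_{\rm loc}$, and a nonnegative distribution. Testing with a cutoff shows that the last is a measure of locally bounded mass.

Murat's lemma and the div–curl lemma show that $U_n$ converges strongly in $L^2_{\rm loc}$. Hence $m_n$ and $\nabla P_n$ converge strongly to a field $m$. This field is independent of $s$, has values in $K$, and equals $\nabla Q$ for a Lipschitz function $Q$ on $D$.

*Step 3: conclusion.* In the limit, (5) gives $\operatorname{div}(\rho m)-m\cdot\nabla\rho\ge0$. Testing with $\varphi/\rho$ for $\varphi\ge0$ gives $\Delta Q\ge0$. By Lemma B.1 we may take $Q\in\mathcal P$.

At $s=0$, Step 1 gives $m_n(0)\rightharpoonup\nabla Q$. The first condition in (11) then gives $\nabla P_n(0)\rightharpoonup\nabla Q$. Add constants so that $P_n(0)-Q$ has mean zero on a fixed ball compactly contained in $D$. This difference tends to zero in $L^2_{\rm loc}(D)$ by Rellich's theorem. It is bounded in $L^2(D_n)$ by the Poincaré inequality for convex sets. It therefore tends to zero in $L^1(D_n)$, which is a contradiction. ∎

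### B.3 From balls to the whole domain

The next estimate involves no dynamics. Its right side contains no term of order $\eta$.

**Proposition B.3.** *For every $m_0>0$ there are $0<\eta<\frac12\min_{i\ne j}|x_i-x_j|$ and $C$, depending only on $\Omega,K,m_0$, with the following property. Let $P\in H^1(\Omega)$, and let $G=\bigcup_iG_i\subset\Omega$, where the $G_i$ are measurable. Suppose that*

1. *$|G_i|\ge m_0$ and $|\nabla P-x_i|\le\eta$ on $G_i$, for every $i$;*
2. *for all $y\in G$ and $r\le R$, some $Q_{y,r}\in\mathcal P$ satisfies $\int_{\Omega_r(y)}|P-Q_{y,r}|\le\eta r^{d+1}$.*

*Then for some $b\in\mathbb R^q$,*
$$\sum_i\int_{G_i}(Q_b-\ell_i)+\int_G|P-Q_b|^2\le C\Big(\int_\Omega\operatorname{dist}(\nabla P,K)^2+|\Omega\setminus G|\Big).$$

*Proof.* Call a unit vector $\omega$ *generic* if $|(x_i-x_j)\cdot\omega|\ge\sigma$ for all $i\ne j$. Fix $\sigma>0$ so small that, seen from any $y\in\Omega$, the points of $\Omega$ in non-generic directions have measure at most $m_0/4$.

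*Step 1: exact monotonicity.* We claim that, for $\eta$ small,
$$y\in G_i,\quad z=y+l\omega\in G_j,\quad l>0,\quad\omega\text{ generic}\qquad\Longrightarrow\qquad x_i\cdot\omega\le x_j\cdot\omega. \tag{12}$$
Sobolev functions are differentiable in the $L^1$ sense almost everywhere. Remove a null set from $G$ so that this holds at each of its points. For $y\in G_i$ and all sufficiently small $r$, we may then take $Q_{y,r}$ to be affine with slope $x_i$. This replaces $\eta$ by $C\eta$ in hypothesis 2.

Suppose that $w\in\Omega$, that $\Omega_s(w)\subset\Omega_r(y)\cap\Omega_{r'}(y')$ with $y,y'\in G$, and that $s\le r,r'\le8s$. Then
$$|Q_{y,r}-Q_{y',r'}|\le\eta's\quad\text{on }\overline{\Omega_s(w)},\qquad\eta'=C\eta^{1/(d+1)}. \tag{13}$$
Indeed, the difference is $\operatorname{diam}(K)$-Lipschitz and has $L^1$ norm at most $C\eta s^{d+1}$ on this set. If it has size $\alpha s$ at one point, it has size at least $\alpha s/2$ on a homothetic copy of $\Omega_s(w)$ about that point, with ratio $\min\{1,\alpha/C\}$. This gives (13). Choose $\eta$ so that $4\eta'<\sigma$.

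Let $\phi_r(t)=Q_{y,r}(y+t\omega)$ for $r=2^{-n}l$, $n\ge0$. Each $\phi_r$ is convex, and its slopes lie in the $\sigma$-separated set $K\cdot\omega$. We show by induction from small to large $r$ that all slopes of $\phi_r$ on $(r/2,r)$ are at least $x_i\cdot\omega$.

This holds for small $r$. Suppose that it holds for $r/2$. By (13), the mean slope of $\phi_r$ on $(r/4,r/2)$ is at least
$$x_i\cdot\omega-4\eta'>x_i\cdot\omega-\sigma .$$
By separation, some slope on that interval is at least $x_i\cdot\omega$. By convexity, so are all later slopes. This completes the induction.

The same argument from $z$ in the direction $-\omega$ shows that $t\mapsto Q_{z,l/2}(y+t\omega)$ has slopes at most $x_j\cdot\omega$ on $(l/2,3l/4)$. Apply (13) to $Q_{y,l}$ and $Q_{z,l/2}$ on $\Omega_{l/8}(y+\frac{5l}8\omega)$, and compare mean slopes on this interval. We get $x_i\cdot\omega\le x_j\cdot\omega+\eta'$, and separation gives (12).

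*Step 2: pointwise bounds.* Put
$$h=\operatorname{dist}(\nabla P,K)+\operatorname{diam}(K)\,\mathbf 1_{\Omega\setminus G},\qquad V(y)=\int_\Omega\frac{h(z)}{|z-y|^{d-1}}\,dz .$$
Let $w_i=P-x_i\cdot y$. Along a generic ray from a point of $G_i$, (12) gives $\partial_\omega w_i\ge-h$. So for almost every pair $(y,z)\in G_i\times\Omega$ with generic direction,
$$w_i(y)\le w_i(z)+\int_{[y,z]}h\,d\mathcal H^1. \tag{14}$$
Polar coordinates give $\int_\Omega\int_{[y,z]}h\,d\mathcal H^1\,dz\le CV(y)$.

Let $b_i$ be a median of $w_i$ on $G_i$. For $y\in G_i$, average (14) over the points $z\in G_i$ in generic directions with $w_i(z)\le b_i$. For $z\in\Omega$, average it over the points $y\in G_i$ in generic directions with $w_i(y)\ge b_i$. Each of these sets has measure at least $m_0/4$. We obtain, almost everywhere,
$$P-\ell_i\le CV\ \text{ on }G_i,\qquad P-\ell_i\ge-CV\ \text{ on }\Omega .$$
The second bound holds for every $i$, so $Q_b\le P+CV$. Hence
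$$0\le Q_b-\ell_i\le CV\quad\text{and}\quad|P-Q_b|\le CV\qquad\text{on }G_i. \tag{15}$$

*Step 3: integration.* Let $B$ be a ball containing the unit neighborhood of $\Omega$. Then $\|V\|_{H^1(B)}\le C\|h\|_{L^2(\Omega)}$. For $d\ge2$ this holds because $\nabla V$ is a constant multiple of the Riesz transform of $h$. For $d=1$, $V$ is constant. With (15), this bounds $\int_G|P-Q_b|^2$.

For $j\ne i$, let $g=\ell_j-\ell_i$. On each line $\Gamma$ that is parallel to $x_j-x_i$ and meets $\Omega$, the function $g$ is affine with a fixed nonzero slope. The one-dimensional Sobolev inequality therefore gives
$$\int_{\Gamma\cap\Omega}g\,\mathbf 1_{\{0\le g\le CV\}}\le C\sup_{\Gamma\cap\Omega}V^2\le C\int_{\Gamma\cap B}\big(V^2+|\nabla V|^2\big).$$
Integrate over these lines and sum over $j$. By (15), $\int_{G_i}(Q_b-\ell_i)\le C\|h\|_2^2$, which completes the proof. ∎

## C Proofs of the Main Results

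*Proof of Theorems 3.3 and 3.5.* By Lemma A.1, there is $m_0>0$, depending only on the data, with $\int\gamma_i\ge2m_0\sup\rho$ at all times. Take $\eta$ from Proposition B.3, and then $\delta\le\eta^2$ from Lemma B.2.

*Step 1: good points.* Fix $s\ge1$. For almost every $t\in[s,s+1]$, let $G^t$ be the set of $y\in\Omega$ such that $e(t,y)\le\delta$ and (11) holds for all $r\le R$. Put
$$\beta(t)=\int_\Omega e(t)+|\Omega\setminus G^t| .$$
The weak $(1,1)$ maximal inequalities in $\mathbb R^d$ and $\mathbb R^{d+1}$ give
$$\int_s^{s+1}\beta(t)\,dt\le C\int_s^{s+L}\!\!\int_\Omega e. \tag{16}$$

*Step 2: $\mathcal G(t)\le C\beta(t)$.* Since $\mathcal G\le C$, we may assume that $\beta=\beta(t)$ is below a small fixed constant.

Let $G_i=\{y\in G^t:|\nabla P-x_i|\le\eta\}$. These sets partition $G^t$, because $\operatorname{dist}(\nabla P,K)^2\le e$. On $G_j$ with $j\neq i$, we have $\theta_i\le Ce$. Hence
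$$\int_{\Omega\setminus G_i}\gamma_i\le C\beta,$$
and so $|G_i|\ge m_0$. By Lemma B.2, Proposition B.3 applies. It provides $b$ with
$$\sum_i\int_{G_i}(Q_b-\ell_i)+\int_{G^t}|P-Q_b|^2\le C\beta .$$
The function $Q_b-\ell_i$ is nonnegative and Lipschitz, with bounded integral on $G_i$. It is therefore bounded by $C$ on $\Omega$, and
$$\sum_i\int_\Omega(Q_b-\ell_i)\gamma_i\le C\beta. \tag{17}$$

In the balanced case, $\gamma$ and $\gamma^*$ have the same marginals. Thus
$$\mathcal G=\sum_i\int(Q_b-\ell_i)(\gamma_i-\gamma_i^*)\le C\beta .$$

In the unbalanced case, $P$ is bounded by Lemma A.1. So is $Q_b$, since it is Lipschitz and close to $P$ in $L^2(G^t)$. Hence $\int_\Omega|P-Q_b|^2\le C\beta$. As $\log(\rho/\rho_b)=(P-Q_b)/\zeta$, we obtain
$$\mathrm{KL}(\rho|\rho_b)\le C\beta. \tag{18}$$
Next, $k_i+f=u_i+(Q_b-\ell_i)+(P-Q_b)$. The definition of $a_i$ then gives
$$|c'(\xi_i)+u_i|\le|a_i|+C\sqrt\beta\le C\sqrt\beta .$$
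Since $c''\ge1/C$ between $\xi_i$ and $\xi_i^*$, it follows that
$$c(\xi_i)+u_i\xi_i-c(\xi_i^*)-u_i\xi_i^*\le C\beta. \tag{19}$$
Subtract (3) for $\gamma^*$ from (3) for $\gamma$. The first two terms for $\gamma^*$ are nonnegative, so (17)–(19) give $\mathcal G\le C\beta$.

*Step 3: iteration.* Combining Step 2, (16) and Lemma A.2,
$$\mathcal G(s+L)\le\int_s^{s+1}\mathcal G(t)\,dt+C\epsilon\le C_1\big(\mathcal G(s)-\mathcal G(s+L)\big)+C\epsilon .$$
Thus
$$\mathcal G(s+L)\le\frac{C_1}{1+C_1}\,\mathcal G(s)+C\epsilon\qquad\text{for all }s\ge1 .$$
Since $\mathcal G\le C$, iteration gives $\mathcal G(t)\le Ce^{-t/C}+C\epsilon$.

*Step 4: the remaining quantities.* In the unbalanced case, (3) with $b=b^*$ writes $\mathcal G$ as a sum of three nonnegative terms:
$$\sum_i\int(Q_{b^*}-\ell_i^*)\gamma_i,\qquad \zeta\,\mathrm{KL}(\rho|\rho^*),\qquad \sum_i\mu_i\big[c(\xi_i)-c(\xi_i^*)-c'(\xi_i^*)(\xi_i-\xi_i^*)\big].$$
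By Lemma A.1, the last two control $\|f-f^*\|_2^2$, $\|\rho-\rho^*\|_2^2$ and $|\xi-\xi^*|^2$. In the balanced case, Kantorovich duality gives $b^*$ with $\gamma_i^*=\nu\mathbf 1_{\{Q_{b^*}=\ell_i^*\}}$, and $\mathcal G$ equals the first term.

In both cases, the set $\{0<Q_{b^*}-\ell_i^*\le\alpha\}$ lies in finitely many slabs and has measure at most $C\alpha$. Hence
$$\int_{\{Q_{b^*}>\ell_i^*\}}\gamma_i\le C\alpha+\mathcal G/\alpha\qquad\text{for all }\alpha>0 .$$
Optimizing over $\alpha$ and using the bound on $\rho-\rho^*$ gives $\sum_i\|\gamma_i-\gamma_i^*\|_1\le C\sqrt{\mathcal G}$. ∎

*Proof of Corollary 3.4.* The trajectories are admissible by Lemma 3.2. By Lemmas A.1 and A.2, the densities are uniformly bounded, and their time derivatives are bounded in $L^2_t(H^1_y)^*$ on bounded time intervals. The Arzelà–Ascoli theorem gives a subsequence that converges weakly in $L^2(\Omega)$ at every time. The functional $F$ is weakly lower semicontinuous, so the bound of Theorem 3.3 passes to the limit. ∎

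*Proof of Proposition 4.1.* Suppose that $P$ is Lipschitz and that $\Omega$ is partitioned into sets $E_i$ of positive measure on which $P=\ell_i$. After adding a constant to $P$, we may assume $u_i>0$ for all $i$. By (A3), there are $\xi_i\in(0,1)$ with $c'(\xi_i)=-u_i$. Define
$$\rho=\nu e^{(P-|y|^2/2)/\zeta},\qquad\gamma_i=\rho\,\mathbf 1_{E_i},\qquad\mu_i=\frac1{\xi_i}\int\gamma_i .$$
Then $\gamma_iv_i=0$ and $a_i=0$, so $\gamma$ is a stationary trajectory. Condition (5) reduces to $\Delta P\ge0$. Also $k_i+f+c'(\xi_i)=P-\ell_i$. By (2), $\gamma$ is not optimal if $P<\ell_i$ on a set of positive measure for some $i$.

For (a), take $P(y)=-|(y-y_0)\cdot e_1|$ with $y_0\in\Omega$.

For (b), we have $d\ge2$, and some segment with endpoints in $\Omega$ contains a point outside $\overline\Omega$. Choose coordinates $y=(y',y_d)$ in which that point is the origin and the segment lies on the last axis. For small $s>0$, the set $\{|y'|_\infty\le s,\ y_d=0\}$ misses $\overline\Omega$. Put
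$$P(y)=\begin{cases}\max\{|y'|_\infty,\,s\},&y_d<0,\\ |y'|_\infty,&y_d\ge0.\end{cases}$$
The two formulas agree near $\overline\Omega\cap\{y_d=0\}$. So $P$ is locally convex on $\Omega$, and $\Delta P\ge0$. Its affine pieces are $s$ and $\pm y_1,\dots,\pm y_{d-1}$, and each occurs on a set of positive measure. Near the upper endpoint of the segment we have $P<s$. The resulting stationary trajectory is therefore admissible and not optimal. ∎
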